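# The Limits of Pooling under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local approach to network interference predicts counterfactual outcomes by pooling agents with similar neighborhoods. We ask how much a better notion of similarity can gain. We study a contractive nonlinear-in-means model with two unknown univariate functions, each with $s$ bounded derivatives. The data are $C$ communities with a common network and independent uniform treatments. The criterion is worst-case mean-squared error for a focal agent, averaged over counterfactual assignments. Structural least squares has error $O(C^{-2s/(2s+1)})$ on every network. In contrast, on connected bounded-degree networks whose size diverges and is at most polynomial in $C$, no estimator that is linear in the outcomes has a polynomial rate. This includes nearest neighbors under every distance chosen without the outcomes. We find the exact exponent in two cases. On regular, locally tree-like networks of degree at least three with $s\ge2$, the best error is $(\log C)^{-2s(s+\chi)+o(1)}$ for an explicit $\chi$. On networks of polynomial growth and size $C^{o(1)}$ with $s=1$, an explicit nearest-neighbor rule is optimal. A logarithmic lower bound also holds for binary treatments on regular, locally tree-like networks.

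## 1 Introduction

A researcher who evaluates a policy on a network seldom observes anyone in exactly the position that the policy would create. Auerbach, Guo, and Tabord-Meehan (2021), henceforth AGT, propose to average the outcomes of the agents whose rooted networks are closest to that position. Their Theorem 4.1 bounds the mean-squared error of this estimator. They caution that convergence may be slow, and they note that their distance can be replaced by one suggested by economic theory. One might therefore hope that a well-chosen distance gives a fast rate when outcomes come from a simple equilibrium model.

Our main result is that it does not. We take the linear-in-means model and replace its two coefficients by two smooth functions of one variable. This model can be estimated at the one-dimensional nonparametric rate on any network. Yet no rule for pooling outcomes, whether based on a distance, a kernel, or a sieve, has a polynomial rate once the communities grow.

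Table 1 reports the best worst-case error among estimators that are linear in the outcomes. The lower bounds apply more generally to any estimator with values in an $M$-dimensional space chosen without the outcomes. They depend on $M$ only through $\log M$, so cross-validating over polynomially many distances does not restore a polynomial rate.

**Table 1.** Best error of linear estimators, with $C$ communities of size $m\le C^{O(1)}$. The constants $\lambda$ and $\chi$ are defined in Example 2.1.

| Network | Treatments | Smoothness | Error |
|---|---|---|---|
| Connected, bounded degree, $m\ge\sqrt{\log C}$ | uniform | any $s$ | at least $\exp(-K\sqrt{\log C})$ |
| Ring, $\log C\le m\le C^{o(1)}$ | uniform | $s=1$ | $\exp(-(2+o(1))\sqrt{\lambda\log C})$ |
| Regular of degree at least 3, locally a tree | uniform | $s\ge2$ | $(\log C)^{-2s(s+\chi)+o(1)}$ |
| Regular of degree at least 3, locally a tree | binary | any $s$ | $(\log C)^{-\Theta(1)}$ |

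These results differ from the literature on minimax bounds under interference (see for instance Hayes and Levin 2024; Kandiros, Harshaw, and Sävje 2026; Karwa and Airoldi 2026). Those bounds apply to all estimators and describe a shortage of information. Here the information is present, and pooling cannot extract it. The same distinction separates our results from the slow minimax rates for regression on functional covariates (Mas 2012). That nested models can be estimated quickly is familiar from Horowitz and Mammen (2007) and, for graph neural networks of fixed depth, from Wang, Gu, and Otsu (2024). Our structural estimator is a routine benchmark of this kind.

The suboptimality of linear estimators is a classical theme (Donoho and Johnstone 1998). Our dimension argument, including its use of sinusoids, builds on Barron (1993); Hsu (2025) gives a general account. Barron's bound concerns a class that contains sinusoids in every direction. In our model the network fixes the weights, all agents share the same two functions, and any perturbation feeds back through the equilibrium. Our contribution is to show that such a model still generates enough nearly orthogonal functions, and to construct estimators that match the resulting bound. We know of no earlier bound for a model of social interactions that holds across all distances in this way.

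Section 2 defines the network quantity that governs the rates. Section 3 specifies the model. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2 Local influence

### 2.1 Informal description

Suppose that agent $j$'s treatment has influence $w_j$ on a focal agent. To match that contribution to within $t<w_j$, one must match the treatment to within $t/w_j$. A random community does so with probability about $t/w_j$. Multiplying over agents shows how many communities are needed for a match of quality $t$. Inverting this relation gives the resolution available from a sample of a given size.

### 2.2 Formal definition

Fix a connected, undirected, unweighted network with $m\ge2$ agents and a focal agent $o$. Let $A_{ij}=1/\deg(i)$ if $i$ and $j$ are linked, and $A_{ij}=0$ otherwise. For a fixed $\delta\in(0,1)$, put
$$\Lambda=\frac1{1-\delta},\qquad W=\sum_{r\ge0}\delta^rA^r,\qquad w_j=(1-\delta)W_{oj}.$$
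The *influence weights* $w_j$ sum to one. The agents at distance $r$ or more from $o$ have total weight at most $\delta^r$. Define
$$H(t)=\sum_{j\ne o}\max\{\log(w_j/t),0\},\qquad 0<t\le1.$$
For $L>0$, the *resolution* $t(L)$ is the unique solution of $H(t)=L$.

The function $x\mapsto H(e^{-x})$ is convex and vanishes at zero. Hence
$$H(t^\alpha)\le\alpha H(t)\ \text{ for }0<\alpha\le1,\qquad t(\alpha L)\ge t(L)^\alpha\ \text{ for }\alpha\ge1.\tag{1}$$
If degrees are at most $\Delta$, then each of the $N$ agents nearest to $o$ has weight at least $(1-\delta)(\delta/\Delta)^N$. Also $H(t)\le1/t$. Therefore
$$(1-\delta)(\delta/\Delta)^Ne^{-L/N}\le t(L)\le1/L\qquad\text{for }1\le N\le m-1.\tag{2}$$

**Example 2.1** (Regular networks). On the infinite $\Delta$-regular tree, the strong Markov property gives $W_{ij}=W_{oo}\,q^{\operatorname{dist}(i,j)}$. Here $q$ is the root in $(0,1)$ of
$$\Delta q=\delta\left(1+(\Delta-1)q^2\right).$$
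A finite $\Delta$-regular network is covered by this tree, and its weights are sums of tree weights over preimages.

For a ring, $\Delta=2$ and $w_j\asymp e^{-\lambda\operatorname{dist}(o,j)}$, where $\cosh\lambda=1/\delta$. For $\Delta\ge3$ we have $q<1/(\Delta-1)$, and we define
$$\chi=\frac{\log(1/q)}{\log(\Delta-1)}>1.$$

## 3 Econometric model

### 3.1 Main specification

Agent $i$ receives a treatment $T_i\in[0,1]$. Equilibrium actions $y_i$ and observed outcomes $Y_i$ satisfy
$$y_i=a(T_i)+f\big((Ay)_i\big),\qquad Y_i=y_i+U_i.\tag{3}$$
Linear $a$ and $f$ give the linear-in-means model. The error is added to the equilibrium action, as in AGT's Example 3.3.

For an integer $s\ge1$, let $\mathcal F_s$ be the set of pairs $a:[0,1]\to\mathbb R$ and $f:\mathbb R\to\mathbb R$ with
$$\max_{0\le l\le s}\|a^{(l)}\|_\infty\le1,\qquad |f(0)|\le1,\qquad\|f'\|_\infty\le\delta,\qquad\|f^{(l)}\|_\infty\le1\ \ (2\le l\le s).$$
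Bounds on derivatives of order $s$ are read as Lipschitz bounds on derivatives of order $s-1$. By contraction, the equilibrium is unique and $|y_i|\le2\Lambda$.

The action $y_o$ is a function $h$ of the rooted network. Suppose that two rooted networks $g,g'$ have isomorphic balls of radius $r$, on which the treatments differ by at most $\varepsilon$. Iterating (3) inward from the boundary gives
$$|h(g)-h(g')|\le\Lambda\varepsilon+4\Lambda\delta^r.\tag{4}$$
Thus the class satisfies AGT's continuity assumption with a common modulus.

### 3.2 Parameters of interest

With the network fixed, we write $h(T)=y_o$. This is AGT's average structural function. The loss is
$$\|\hat h-h\|^2=\int\big(\hat h(T)-h(T)\big)^2\,dP(T),$$
where $P$ is the distribution of the treatments in the data. The researcher is therefore never asked to extrapolate beyond the design. Policy effects $h(T')-h(T)$ are treated in Remark 4.1.

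## 4 Limits of pooling

### 4.1 Multiple-networks setting

**Assumption 4.1.** The researcher observes $(T_c,Y_c)$ for $C$ independent and identically distributed communities, each with the network of Section 2. Outcomes follow (3) for some $(a,f)\in\mathcal F_s$. The errors are independent of the treatments, have mean zero, and are bounded by one.

Errors may be dependent within a community. In the *uniform design*, the $T_i$ are independent and uniform on $[0,1]$. In the *binary design*, they are independent and uniform on $\{0,1\}$.

A *pooling estimator of order $M$* takes values in a subspace $V\subset L^2(P)$ of dimension at most $M$. The subspace may depend on the network, the sampled treatments, and auxiliary randomization, but not on the outcomes. The choice of $\hat h$ within $V$ is unrestricted. Let
$$\mathcal R(M)=\inf_{\hat h\text{ of order }M}\ \sup_{(a,f)\in\mathcal F_s}E\|\hat h-h\|^2.$$

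**Example 4.1** (Linear estimators). Let $\hat h(T)=\sum_{i,c}\pi_{ic}(T)Y_{ic}$, with weights that do not depend on the outcomes. This estimator has order $Cm$. Examples include AGT's estimator under any such distance, local polynomials, and ridge regression with a graph kernel.

**Example 4.2** (Selection and aggregation). Using the outcomes to select among, or linearly combine, $J$ linear estimators gives order $JCm$. The lasso on a dictionary of $M$ network statistics has order $M$.

Below, $K$ denotes a positive constant that may change from line to line. It depends only on $\delta$, $s$, and the other fixed parameters of the statement at hand. The same is true of the threshold implicit in "for large $M$."

### 4.2 Lower bounds on estimation error

**Theorem 4.1.** *Maintain Assumption 4.1 and the uniform design, and fix $\gamma>0$. For large $M$, on every network,*
$$\mathcal R(M)\ge\frac1K\,t(\log M)^{2s+\gamma}\,(\log M)^{-2s^2}.$$

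The bound holds even if outcomes are observed without error. Intuitively, a small oscillation in $a$ assigns a random code to each treatment level. The network adds up the codes of many agents. A small oscillation in $f$ then makes the outcome depend on the fine digits of this sum. Two communities yield correlated digits only if the treatments of their influential agents nearly agree.

**Corollary 4.1.** *Suppose also that degrees are at most $\Delta$. For large $M$,*
$$\mathcal R(M)\ge\exp\left\{-K\left(\sqrt{\log M}+\frac{\log M}{m}\right)\right\}.$$
*In particular, if $m\to\infty$ and $C\le M\le C^{O(1)}$, then $\mathcal R(M)\ge C^{-o(1)}$ as $C\to\infty$.*

The obstacle is not special to continuous treatments.

**Theorem 4.2.** *Maintain Assumption 4.1 and the binary design, and fix $\Delta\ge3$. There is a $K$ such that the following holds for large $M$. If the ball of radius $\lceil K\log\log M\rceil$ around $o$ is that of the $\Delta$-regular tree, then*
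$$\mathcal R(M)\ge(\log M)^{-K}.$$
*This remains true when $a(x)=x$ is known.*

**Remark 4.1.** Both proofs construct a prior on $\mathcal F_s$ under which $h$ is, on average, far from every $M$-dimensional subspace. The sampled networks and treatments could therefore come from any design that does not use the outcomes. Only the target network and $P$ matter.

The bounds also cover estimators of $h(T')-h(T)$ with values in an $M$-dimensional subspace of $L^2(P\otimes P)$. Integrating out $T$ cannot increase the error, and it yields an approximation of $h$ up to a constant. So the bounds apply with $M+1$ in place of $M$.

### 4.3 Attaining the bounds

Consider the distance
$$d_w(T,T')=\sum_jw_j|T_j-T_j'|.$$
The *influence-weighted nearest-neighbor estimator* averages $Y_{oc}$ over the $k$ communities with the smallest $d_w(T_c,T)$. In the next two theorems, $C\to\infty$ and the network may vary with $C$.

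**Theorem 4.3.** *Maintain Assumption 4.1 and the uniform design, with degrees at most $\Delta$.*

*(i) If $C\le M\le C^{O(1)}$, then for large $C$,*
$$t(\log C)^{K}\le\mathcal R(M)\le t(\log C)^{1/K}.$$

*(ii) Suppose that $s=1$, $m\to\infty$, and $C\le M\le C^{1+o(1)}$. Suppose also that, for a fixed $p$ and every $r$, at most $K(1+r)^p$ agents lie within distance $r$ of $o$. Then*
$$\mathcal R(M)=t(\log C)^{2+o(1)}.$$
*On a ring with $m\ge\log C$, this equals $\exp\{-(2+o(1))\sqrt{\lambda\log C}\}$.*

*In both parts, the influence-weighted nearest-neighbor estimator attains the upper bound for a suitable $k$.*

The exponent can also be found on tree-like networks. There, both factors in Theorem 4.1 turn out to be necessary.

**Theorem 4.4.** *Maintain Assumption 4.1 and the uniform design, with $s\ge2$ and $C\le M\le C^{O(1)}$. Suppose that the network is $\Delta$-regular for a fixed $\Delta\ge3$, and that the ball of radius $\lceil2\log\log C\rceil$ around $o$ is a tree. Then*
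$$\mathcal R(M)=(\log C)^{-2s(s+\chi)+o(1)}.$$
*A series estimator that is linear in the outcomes attains this rate.*

The exponent is quadratic in $s$, but no finite amount of smoothness makes the rate polynomial.

**Remark 4.2.** In the setting of Theorem 4.2, AGT's original estimator has error at most $(\log C)^{-1/K}$. To see this, take the largest $r$ with $2^{\Delta^{r+1}}\le\sqrt C$, and take $k=\lfloor\sqrt C/2\rfloor$. A community matches the target to radius $r$ with probability at least $C^{-1/2}$. By Chebyshev's inequality and (4), the error is $O(\delta^{2r}+C^{-1/2})$. Changing the distance can therefore improve at most the power of the logarithm.

### 4.4 Structural estimation

**Proposition 4.1.** *Under Assumption 4.1, for every network and every design, least squares over a suitable finite subset of $\mathcal F_s$ satisfies*
$$\sup_{(a,f)\in\mathcal F_s}E\|\hat h-h\|^2\le KC^{-2s/(2s+1)}.$$

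This estimator fits $a$ and $f$ and then solves for the equilibrium. It escapes the lower bounds because its candidate functions span a space of very large dimension.

## 5 Conclusion

In the settings studied here, slow convergence of the local approach cannot be blamed on the choice of distance or on the size of the model. It arises for every pooling rule, in a model that can be estimated at a one-dimensional rate.

Our bounds are worst-case rate statements about individual counterfactuals. They do not address population average effects. They also need not apply to distances trained on the outcomes over a large class, or to tuning that uses the outcomes separately at each target. We have not determined the exact exponent for $s=1$ on trees, for $s\ge2$ under polynomial growth, or for binary treatments.

## References

Auerbach, E., H. Guo, and M. Tabord-Meehan (2021). "The Local Approach to Causal Inference under Network Interference." arXiv:2105.03810, revised version.

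Barron, A. R. (1993). "Universal Approximation Bounds for Superpositions of a Sigmoidal Function." *IEEE Transactions on Information Theory* 39, 930–945.

DeVore, R. A., and G. G. Lorentz (1993). *Constructive Approximation.* Springer.

Donoho, D. L., and I. M. Johnstone (1998). "Minimax Estimation via Wavelet Shrinkage." *Annals of Statistics* 26, 879–921.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Hayes, A., and K. Levin (2024). "Minimax Rates for the Linear-in-Means Model Reveal an Identifiability-Estimability Gap." arXiv:2410.10772.

Horowitz, J. L., and E. Mammen (2007). "Rate-Optimal Estimation for a General Class of Nonparametric Regression Models with Unknown Link Functions." *Annals of Statistics* 35, 2589–2619.

Hsu, D. (2025). "Dimension Lower Bounds for Linear Approaches to Function Approximation." arXiv:2508.13346.

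Kandiros, V., C. Harshaw, and F. Sävje (2026). "A Design-Based Minimax Theory for Network Experiments." arXiv:2608.04909.

Karwa, V., and E. M. Airoldi (2026). "Minimax Designs and Estimators for Causal Inference under Network Interference." arXiv:2611.08560.

Kolmogorov, A. N., and V. M. Tikhomirov (1959). "ε-Entropy and ε-Capacity of Sets in Function Spaces." *Uspekhi Matematicheskikh Nauk* 14, 3–86.

Mas, A. (2012). "Lower Bound in Regression for Functional Data by Representation of Small Ball Probabilities." *Electronic Journal of Statistics* 6, 1745–1778.

Wang, Y., C. Gu, and T. Otsu (2024). "Graph Neural Networks: Theory for Estimation with Application on Network Heterogeneity." arXiv:2401.16275.

## Appendix A: Proof of claims

Functions, absolute values, and inequalities act on vectors coordinatewise. The two lemmas below also apply to countable networks, where equilibria are required to be bounded.

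### A.1 Preliminary results

**Lemma A.1.** *Let $A$ be nonnegative with row sums at most one, and let $W=\sum_r\delta^rA^r$. Let the functions $\Phi_j$ be $\delta$-Lipschitz with $\sup_j|\Phi_j(0)|<\infty$. Then $y=\Phi(Ay)$ has a unique bounded solution, and every bounded $\tilde y$ satisfies*
$$|y-\tilde y|\le W\,|\Phi(A\tilde y)-\tilde y|.$$

*Proof.* The map $y\mapsto\Phi(Ay)$ is a contraction. For the bound, iterate $|y-\tilde y|\le\delta A|y-\tilde y|+|\Phi(A\tilde y)-\tilde y|$. ∎

We call $\Phi(A\tilde y)-\tilde y$ the *residual* of $\tilde y$.

The next lemma reduces both lower bounds to a correlation estimate. Fix $0<\delta_0\le\delta$, $\omega\ge1$, and $0<\eta\le1/(64\Lambda^2)$. Put
$$W^0=\sum_r\delta_0^rA^r,\qquad v=AW^0,\qquad\varepsilon=\eta\omega^{-s}.$$
Note that $v_{ij}=W^0_{ij}/\delta_0$ for $i\ne j$.

**Lemma A.2.** *Let $(a_\theta,f_\theta)$ be a random element of $\mathcal F_s$ with $\|f_\theta'-\delta_0\|_\infty\le\eta$. Suppose that it stays in $\mathcal F_s$ when $\varepsilon\cos(\omega\,\cdot)$ or $\varepsilon\sin(\omega\,\cdot)$ is added to $f_\theta$. Let $y^\theta$ be its equilibrium, and put*
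$$z^\theta=Ay^\theta,\qquad u_\theta=\sum_jW^0_{oj}\exp(\mathrm i\omega z_j^\theta).$$
*Suppose that there are functions $e_\theta(T)$ with $|e_\theta|\le1$ such that*

*(a) $E_\theta\operatorname{Re}\langle u_\theta,e_\theta\rangle\ge1/4$;*

*(b) $Q(T,T')=E_\theta\big[e_\theta(T)\overline{e_\theta(T')}\big]$ satisfies $\sup_{T'}\int|Q(T,T')|\,dP(T)\le1/(64\Lambda^2M)$.*

*Then there is a prior on $\mathcal F_s$ with $E\operatorname{dist}(h,V)\ge\varepsilon/64$ for every subspace $V$ of dimension at most $M$. Consequently $\mathcal R(M)\ge(\varepsilon/64)^2$.*

*Proof.* Complexify $V$, and let $\Pi$ be the orthogonal projection onto it. The kernel $Q$ is Hermitian, so (b) and the Schur test give $E_\theta|\langle e_\theta,g\rangle|^2\le1/(64\Lambda^2M)$ for every unit vector $g$. Summing over an orthonormal basis of $V$ gives $E_\theta\|\Pi e_\theta\|\le1/(8\Lambda)$. Since $|u_\theta|\le\Lambda$,
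$$|\langle u_\theta,e_\theta\rangle|\le\operatorname{dist}(u_\theta,V)+\Lambda\|\Pi e_\theta\|.$$
Thus (a) implies $E_\theta\operatorname{dist}(u_\theta,V)\ge1/8$.

Let $h_0,h_{\cos},h_{\sin}$ be the structural functions of the three models. For $\psi\in\{\cos,\sin\}$, put $x=\varepsilon W^0\psi(\omega z^\theta)$. Then $x=\delta_0Ax+\varepsilon\psi(\omega z^\theta)$ and $|x|\le\varepsilon\Lambda$. In the perturbed model, the residual of $y^\theta+x$ is
$$\big[f_\theta(z^\theta+Ax)-f_\theta(z^\theta)-\delta_0Ax\big]+\varepsilon\big[\psi(\omega z^\theta+\omega Ax)-\psi(\omega z^\theta)\big].$$
Since $\varepsilon\omega\le\eta$, this is bounded by $2\eta\varepsilon\Lambda$. Lemma A.1 gives
$$\big|(h_{\cos}-h_0)+\mathrm i(h_{\sin}-h_0)-\varepsilon u_\theta\big|\le4\eta\varepsilon\Lambda^2\le\varepsilon/16.$$
Hence
$$E_\theta\big[\operatorname{dist}(h_{\cos},V)+\operatorname{dist}(h_{\sin},V)+2\operatorname{dist}(h_0,V)\big]\ge\varepsilon/16.$$
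The prior draws $\theta$ and then picks these three models with probabilities $1/4$, $1/4$, and $1/2$. The subspace of a pooling estimator is independent of this draw. The last claim follows by conditioning on it and applying Jensen's inequality. ∎

In both applications, $\theta=(\theta_\nu)$ has independent coordinates with the triangular density on $[-1,1]$. Their characteristic function satisfies
$$\varphi(x)=\left(\frac{\sin(x/2)}{x/2}\right)^2,\qquad0\le\varphi(x)\le\min\{1,4/x^2\},\qquad\int_{\mathbb R}\varphi=2\pi.$$

We also use the entropy bound of Kolmogorov and Tikhomirov (1959), in the following form. For $0<\rho\le1$, the class $\mathcal F_s$ has a subset of size at most $\exp(K\rho^{-1/s})$ that approximates every $(a,f)$ to within $\rho$, uniformly on $[0,1]$ and $[-2\Lambda,2\Lambda]$ respectively. We call such a subset a *$\rho$-net*.

### A.2 Theorem 4.1 and Corollary 4.1

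**Proof of Theorem 4.1.** Fix $\beta\in(0,1/2)$. Put $L=\log M$, $L'=(1+3\beta)L$, and $\tau=t(L')$. Let $J$ consist of the agents $j\ne o$ with $w_j>\tau$, keeping only $\lceil L'\rceil$ of them if there are more. In either case, the numbers $\ell_j=1+\log(w_j/\tau)$ satisfy $\sum_{j\in J}\ell_j\ge L'$.

*Step 1: the models.* Let $R\ge2$ be the least integer with $\delta^R\le\tau/2$. Set
$$\delta_0=\delta(1-1/R),\qquad\eta=\min\{\delta/R,\ 1/(64\Lambda^2)\}.$$
Keeping only walks of length at most $R$ gives, for $j\in J$,
$$v_{oj}\ge W^0_{oj}\ge(1-1/R)^R(w_j-\delta^R)\ge w_j/8.\tag{5}$$

Divide $[0,1]$ into $B=\lceil4|J|/\beta\rceil$ equal bins. Fix a smooth function $b$, compactly supported in $(0,1)$, with $b(x)=x$ on $I=[\beta/8,1-\beta/8]$. Define
$$a_\theta(x)=\kappa\sum_{\nu=0}^{B-1}\theta_\nu\,b(Bx-\nu),\qquad f_\theta(x)=\delta_0x,$$
and set
$$\kappa=\frac{B^{-s}}{\max_{0\le l\le s}\|b^{(l)}\|_\infty},\qquad\omega=\frac{32\pi e}{\kappa\tau}.$$
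These models and their perturbations belong to $\mathcal F_s$, because $\delta_0+\eta\le\delta$. Since $f_\theta$ is linear,
$$z_i^\theta=\kappa\sum_\nu\theta_\nu X_{i\nu}(T),\qquad X_{i\nu}(T)=\sum_jv_{ij}\,b(BT_j-\nu).$$

*Step 2: condition (a).* Call $j\in J$ *useful* if the fractional part of $BT_j$ lies in $I$ and no other member of $J$ has a treatment in the same bin. Each $j\in J$ fails to be useful with probability at most $\beta/4+|J|/B\le\beta/2$. By Markov's inequality, the event
$$\mathcal E=\Big\{\sum_{j\text{ useful}}\ell_j\ge(1-\beta)\sum_{j\in J}\ell_j\Big\}$$
has probability at least $1/2$. Take $e_\theta=\mathbf 1_{\mathcal E}\exp(\mathrm i\omega z_o^\theta)$. Then
$$E_\theta\langle u_\theta,e_\theta\rangle=\sum_jW^0_{oj}\int_{\mathcal E}\prod_\nu\varphi\big(\omega\kappa(X_{j\nu}-X_{o\nu})\big)\,dP.$$
Every term is nonnegative, and the term $j=o$ is at least $1/2$. This proves (a).

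*Step 3: condition (b).* Fix $T'$. We have
$$|Q(T,T')|\le\mathbf 1_{\mathcal E}(T)\prod_\nu\varphi\big(\omega\kappa(X_{o\nu}(T)-X_{o\nu}(T'))\big).$$
Condition on the bins of the agents in $J$, on the set of useful agents, and on the treatments of all remaining agents. This determines whether $\mathcal E$ occurs. The fractional parts $x_j$ of $BT_j$, for useful $j$, are then independent and uniform on $I$, with density at most 2.

Each $x_j$ enters exactly one factor of the product, and different useful agents enter different factors. The factor for $j$ is $\varphi(\omega\kappa v_{oj}x_j+\text{constant})$. By (5), its conditional mean is at most
$$\frac{4\pi}{\omega\kappa v_{oj}}\le\frac{\tau}{e\,w_j}=e^{-\ell_j}.$$
The other factors are at most one. Thus $\int|Q(T,T')|\,dP(T)\le e^{-(1-\beta)L'}$. Since $(1-\beta)(1+3\beta)>1$, condition (b) holds for large $M$.

*Step 4: conclusion.* We have $B\le KL$ and $R\le K\log(e/\tau)$. By (1), $\tau\ge t(L)^{1+3\beta}$. Hence
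$$\varepsilon=\eta\omega^{-s}\ge\frac{\tau^sL^{-s^2}}{K\log(e/\tau)}\ge\frac1K\,t(L)^{(s+\beta)(1+3\beta)}L^{-s^2}.$$
Apply Lemma A.2, with $\beta$ small enough that $2(s+\beta)(1+3\beta)\le2s+\gamma$. ∎

**Proof of Corollary 4.1.** Combine Theorem 4.1 with (2), taking $N=\min\{m-1,\lceil\sqrt{\log M}\rceil\}$. ∎

### A.3 Theorem 4.2

*Proof.* We first work on the infinite $\Delta$-regular tree. Take
$$a(x)=x,\qquad\delta_0=\delta/4,\qquad\eta=\min\{\delta/8,\ 1/(64\Lambda^2)\}.$$
In this proof, $q$ is the constant of Example 2.1 computed at $\delta_0$. The rows of $W^0$ and $v$ sum to at most $4/3$, and $W^0_{oo}\ge1$. Therefore
$$\sum_{j\ne o}q^{\operatorname{dist}(o,j)}\le\sum_{j\ne o}W^0_{oj}\le\frac13,\qquad v_{ij}=v_*q^{\operatorname{dist}(i,j)}\ \ (i\ne j),\qquad v_*\ge4.\tag{6}$$
Write $\zeta=vT$.

Let $N=\lceil\log_2(64\Lambda^2M)\rceil$ and $r=\lceil\log_2N\rceil$. Choose a set $J$ of $N$ agents at distance $r$ from $o$. Let $\ell$ be the least integer with $2^\ell\ge8q^{-r}+2N^2$. Both $r$ and $\ell$ are $O(\log N)$.

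*Step 1: anticoncentration.* We claim that for every $S\subset J$ and all intervals $I_j$ of length at most $q^\ell$,
$$P(\zeta_j\in I_j\text{ for all }j\in S)\le2^{-\ell|S|}.\tag{7}$$
From each $j\in J$, choose a path $j,j_1,\dots,j_\ell$ leading away from $o$, and put $Z_j=\sum_{l=1}^\ell q^lT_{j_l}$. These paths are disjoint. Since $q\le1/3$, different treatment strings give values of $Z_j$ at least $q^\ell/2$ apart.

Condition on all treatments other than the $T_{j_l}$ with $j\in S$. For $i\in S$,
$$\zeta_i=v_*\sum_{j\in S}q^{\operatorname{dist}(i,j)}Z_j+\text{constant}.$$
Given two different configurations of the free treatments, choose the $i$ at which $Z_i$ changes most. By (6), $\zeta_i$ changes by at least $v_*\cdot\frac23\cdot q^\ell/2>q^\ell$. So at most one configuration satisfies the event in (7), which proves the claim.

Put $g=q^\ell/2$, and call the intervals $[\nu g,(\nu+1)g)$ bins. For distinct $i,j\in J$, the coefficient of $Z_i$ in $\zeta_i-\zeta_j$ is at least $2v_*/3$. The same argument gives $P(|\zeta_i-\zeta_j|<g)\le2^{-\ell}$. Hence the event $\mathcal E$ that the $\zeta_j$, $j\in J$, occupy distinct bins has probability at least $1/2$.

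*Step 2: the models.* Fix a smooth $b:\mathbb R\to[0,1]$, supported in $(-1,2)$ and equal to one on $[0,1]$. Define
$$f_\theta(x)=\delta_0x+\vartheta(x),\qquad\vartheta(x)=\kappa\sum_{\nu\in\mathbb Z}\theta_\nu\,b(x/g-\nu),$$
and set $\kappa=c_0q^rg^s$ and $\omega=2/(\kappa q^r)$. Then $|\vartheta|\le3\kappa$, and $\|\vartheta^{(l)}\|_\infty\le Kc_0q^r$ for $l\le s$. For a small enough constant $c_0$, these norms are at most $\eta$. The models then meet the smoothness requirements of Lemma A.2.

The vector $\tilde y=W^0(T+\vartheta(\zeta))$ has $\tilde z:=A\tilde y=\zeta+v\vartheta(\zeta)$. Its residual is $\vartheta(\tilde z)-\vartheta(\zeta)$, which is bounded by $4\kappa\|\vartheta'\|_\infty$. By Lemma A.1, after decreasing $c_0$ if necessary,
$$\omega|z_o^\theta-\tilde z_o|\le8\Lambda q^{-r}\|\vartheta'\|_\infty\le1/6.$$
Take $e_\theta=\mathbf 1_{\mathcal E}\exp(\mathrm i\omega\tilde z_o)$. On $\mathcal E$, (6) gives $\operatorname{Re}(u_\theta\overline{e_\theta})\ge\cos(1/6)-1/3\ge1/2$. This proves condition (a).

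*Step 3: condition (b).* Put $X_\nu(T)=\sum_jv_{oj}\,b(\zeta_j/g-\nu)$. These numbers are nonnegative and sum to at most 4, and
$$|Q(T,T')|\le\mathbf 1_{\mathcal E}(T)\prod_\nu\varphi\big(2q^{-r}(X_\nu(T)-X_\nu(T'))\big).$$
Fix $T'$, and call bin $\nu$ *heavy* if $X_\nu(T')>2q^r$. There are at most $2q^{-r}$ heavy bins.

If $\zeta_j(T)$ lies in bin $\nu$ for some $j\in J$, then $X_\nu(T)\ge4q^r$. Unless that bin is heavy, its factor is at most $1/4$. Sum over the set $S\subset J$ of agents that fall in heavy bins, and use (7):
$$\int|Q(T,T')|\,dP(T)\le\sum_{S\subset J}4^{-(N-|S|)}\big(2q^{-r}2^{-\ell}\big)^{|S|}\le2^{-N}.$$
This proves (b). Lemma A.2 applies, with $\varepsilon\ge N^{-K}$.

*Step 4: the finite network.* Suppose that the network agrees with the tree to radius $r_1$, and let $V$ be a space of functions of its treatments. Take conditional expectations given the treatments in the common ball. This produces a space $V'$ of no larger dimension, whose elements are also functions of the treatments on the tree. By (4), for every model,
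$$\operatorname{dist}(h_{\text{tree}},V')\le\operatorname{dist}(h,V)+4\Lambda\delta^{r_1}.$$
The last term is at most $\varepsilon/128$ when $r_1\ge K\log\log M$. The same prior therefore gives $\mathcal R(M)\ge(\varepsilon/128)^2$. ∎

### A.4 Theorem 4.3

*Proof.* For $t\in(0,1]$, let $S(t)=\sum_j\min\{w_j,t\}$, so that $S(t)\ge t$. We first show that the estimator with $k=\lceil t^{-2}\rceil$ satisfies
$$E\|\hat h-h\|^2\le3\Lambda^2S(t)^2\qquad\text{whenever }C\ge4t^{-3}e^{H(t)}.\tag{8}$$

Lemma A.1 gives $|h(T)-h(T')|\le\Lambda d_w(T,T')\le\Lambda$. Fix a target $T$. A sampled community satisfies $|T_{jc}-T_j|\le t/w_j$ for all $j$ with probability at least $te^{-H(t)}$. In that case $d_w(T_c,T)\le S(t)$.

The expected number of such communities is at least $4t^{-2}\ge2k$. By Chebyshev's inequality, there are fewer than $k$ with probability at most $t^2$. The errors contribute variance at most $1/k\le t^2$. The total is at most $\Lambda^2S(t)^2+\Lambda^2t^2+t^2$, which proves (8).

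Write $L=\log C$ and $t_*=t(L)$. By (2), $t_*\le1/L\to0$.

(i) The lower bound follows from Theorem 4.1, (1), and $L\le1/t_*$. For the upper bound, take $t=t_*^{1/5}$. By (2) with $N=1$, we have $\log(1/t_*)\le L+K$. With (1), this gives $H(t)+3\log(1/t)\le4L/5+K$, so (8) applies for large $C$.

We may assume $\Delta\ge2$. For every $r$, we have $S(t)\le\Delta^{r+1}t+\delta^r$. The choice $r=\lfloor\log(1/t)/(2\log\Delta)\rfloor$ gives $S(t)\le Kt^{1/K}$.

(ii) An agent with weight above $t$ lies within distance $\log(1/t)/\log(1/\delta)$ of $o$. Polynomial growth therefore gives
$$H(t)\le K\log^{p+1}(e/t),\qquad S(t)\le Kt\log^p(e/t).$$
The first bound implies $L=t_*^{-o(1)}$. Theorem 4.1 and (1) then give $\mathcal R(M)\ge t_*^{2+o(1)}$.

Since $m\to\infty$, (2) gives $\log(1/t_*)=o(L)$. By (1), for each fixed $\beta\in(0,1)$, the choice $t=t_*^{1-\beta}$ satisfies the condition in (8) for large $C$. Letting $\beta\to0$ slowly gives the upper bound.

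On the ring, Example 2.1 gives $H(e^{-x})=x^2/\lambda+O(x+1)$ when $x=o(m)$. If $m\ge L$, it follows that $\log(1/t_*)=\sqrt{\lambda L}+O(1)$. ∎

### A.5 Theorem 4.4

The upper bound rests on the following approximation result.

**Lemma A.3.** *Let $s\ge2$, and let the network be $\Delta$-regular with $\Delta\ge3$. For every large integer $k$, there is a space $V$ of bounded functions of $T$ such that*
$$\log\dim V\le Kk\log^3k,\qquad\sup_{(a,f)\in\mathcal F_s}\ \inf_{g\in V}\|h-g\|_\infty\le K\big(k^{-s-\chi}\log k\big)^s.$$

*Proof.* In this proof, put
$$\rho=k^{-s},\qquad\sigma=k^{1-\chi},\qquad\eta=\frac{\rho\sigma\log k}{k},\qquad\delta_1=\frac{1+\delta}2.$$
Let $R$ be the least integer with $\delta_1^R\le k^{-s(s+\chi)}$, so that $R\asymp\log k$. The goal is accuracy $K\eta^s$.

Let $r_0$ be the largest integer with $3(\Delta-1)^{r_0}\le k$. Let $\mathcal B_i$ be the ball of radius $r_0$ around $i$, which has at most $k$ agents. Write $\iota^i$ for the indicator vector of its complement.

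The covering map in Example 2.1 does not increase distances, so $(W\iota^i)_i\le K((\Delta-1)q)^{r_0}$. Splitting $W^2=\sum_l(l+1)\delta^lA^l$ at $l=R$, we obtain
$$(W\iota^i)_i\le K\sigma,\qquad(W^2\iota^i)_i\le KR\sigma.\tag{9}$$
We also use the entrywise bound $AW\le W/\delta$.

*Step 1: reduction to small deviations.* Set the actions of the agents beyond distance $R$ from $o$ to zero, and restrict $A$ to the remaining $k^{O(1)}$ agents. By Lemma A.1, this changes $y_o$ by at most $K\eta^s$. The restricted matrix has row sums at most one and still satisfies (9). We work with it from now on.

Take a $\rho$-net, which has size at most $e^{Kk}$. Given $(a,f)$, let $(a_0,f_0)$ be an approximating member, with equilibrium $y^0$. Round $(T_j,(Ay^0)_j)$ to a point $\xi_j=(\tilde T_j,\tilde z_j)$ of a grid of mesh $\eta^s$ in $[0,1]\times[-2\Lambda,2\Lambda]$. Define
$$\Phi_j(x)=a(\tilde T_j)-a_0(\tilde T_j)+f(\tilde z_j+x)-f_0(\tilde z_j),$$
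and let $u$ solve $u=\Phi(Au)$. Without rounding, the solution would be $y-y^0$. Lemma A.1 therefore gives $|y_o-y_o^0-u_o|\le K\eta^s$. Since $|\Phi_j(0)|\le2\rho$, it also gives $|u|\le K\rho$.

Let $\mathcal P_d$ be the span of the functions of $T$ that depend on at most $d$ of the variables $\xi_j$. This space depends on $(a_0,f_0)$ but not otherwise on $(a,f)$. There are $k^{O(1)}$ agents and grid points, so
$$\log\dim\mathcal P_d\le Kd\log k,\qquad\mathcal P_d\cdot\mathcal P_{d'}\subset\mathcal P_{d+d'}.$$
It suffices to approximate $u_o$ to within $K\eta^s$ in $\mathcal P_d$ with $d\le Kk\log^2k$. We can then take $V$ to be the sum, over the net, of the spaces $\mathcal P_d+\operatorname{span}\{y_o^0\}$.

*Step 2: peer averages to accuracy $\eta$.* Fix $i$. Let $\bar u$ solve $\bar u_j=\Phi_j((A\bar u)_j)$ on $\mathcal B_i$, with $\bar u=0$ elsewhere. It depends only on $(\xi_j)_{j\in\mathcal B_i}$, and $|\bar u|\le K\rho$. Its residual $\bar r=\Phi(A\bar u)-\bar u$ satisfies $|\bar r|\le K\rho\,\iota^i$. By Lemma A.1, $|u-\bar u|\le K\rho W\iota^i$.

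Let $D$ be the diagonal matrix with entries $\Phi_j'((A\bar u)_j)$, which are bounded by $\delta$. Since $\|\Phi_j''\|_\infty\le1$, Taylor's theorem gives
$$u-\bar u=DA(u-\bar u)+\bar r+\bar e,\qquad|\bar e|\le|A(u-\bar u)|^2\le K\rho^2W\iota^i.$$
Thus $u-\bar u=\sum_{l\ge0}(DA)^l(\bar r+\bar e)$. Define
$$\alpha_i=(A\bar u)_i,\qquad\beta_i=\Big(A\sum_{l<R}(DA)^l\bar r\Big)_i,\qquad\hat x_i=\alpha_i+\beta_i.$$
By (9) and $\rho\le1/k$,
$$|\beta_i|\le K\rho\sigma,\qquad|(Au)_i-\hat x_i|\le K\delta^R+K\rho^2R\sigma\le K\eta.\tag{10}$$
Expanding over walks writes $\beta_i$ as a sum of terms. Each term depends on $(\xi_j)_{j\in\mathcal B_i}$ and on at most $R$ other variables $\xi_j$.

*Step 3: Taylor coefficients.* We use Jackson's theorem (DeVore and Lorentz 1993, Chapter 7). It states that a function on $[-b,b]$ whose $p$th derivative is bounded by one is uniformly within $K_p(b/k)^p$ of a polynomial of degree $k$, for $k\ge p$.

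For $0\le l<s$, apply it with $p=s-l$ to $x\mapsto\Phi_i^{(l)}(\alpha_i+x)$ on $|x|\le K\rho\sigma$. The coefficients of the polynomial depend only on $(\xi_j)_{j\in\mathcal B_i}$. Evaluating it at $\beta_i$ gives a function $p_{il}$ with
$$p_{il}\in\mathcal P_{d_1},\qquad d_1=k(R+1),\qquad|p_{il}-\Phi_i^{(l)}(\hat x_i)|\le K\eta^{s-l}.\tag{11}$$
Also $\hat x_i\in\mathcal P_{d_1}$. Put
$$\Psi_i(x)=\sum_{l<s}\frac{p_{il}}{l!}(x-\hat x_i)^l.$$
By (11) and Taylor's theorem, $\Psi_i(x)=\Phi_i(x)+O(\eta^s)$ and $\Phi_i'(x)=p_{i1}+O(\eta)$ whenever $x=\hat x_i+O(\eta)$.

*Step 4: from accuracy $\eta$ to accuracy $\eta^s$.* Let $\hat D=\operatorname{diag}(p_{i1})$. For large $k$, its entries are bounded by $\delta_1$. Define $u^{(1)}=(p_{i0})_i$ and, for $1\le l<s$,
$$u^{(l+1)}=u^{(l)}+\sum_{n<R}(\hat DA)^n\big(\Psi(Au^{(l)})-u^{(l)}\big).$$
We claim that $\|u^{(l)}-u\|_\infty\le K\eta^l$. For $l=1$, this follows from (10) and (11). If it holds for some $l<s$, then both $Au^{(l)}$ and $Au$ are within $O(\eta)$ of $\hat x$. Step 3 gives
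$$\Psi(Au^{(l)})-u^{(l)}=-(I-\hat DA)(u^{(l)}-u)+O(\eta^{l+1}).$$
The sum over $n$ telescopes, so
$$u^{(l+1)}-u=(\hat DA)^R(u^{(l)}-u)+O(\eta^{l+1})=O(\eta^{l+1}).$$
This proves the claim.

Finally, the coordinates of $u^{(l)}$ lie in $\mathcal P_{d_l}$, where $d_{l+1}=Rd_1+sd_l$. Hence $d_s\le KkR^2$, and $u_o^{(s)}$ is the required approximation. ∎

**Proof of Theorem 4.4.** For the lower bound, let $L=\log M$ and $r=\lceil\log L/\log(\Delta-1)\rceil$. For large $C$, the ball of radius $r$ is a tree, so at least $L$ agents lie at distance $r$ from $o$. By Example 2.1, each has weight at least $(1-\delta)q^r$. Hence
$$t(L)\ge(1-\delta)q^r/e\ge L^{-\chi}/K.$$
Theorem 4.1 gives $\mathcal R(M)\ge(\log C)^{-2s(s+\chi)-o(1)}$.

For the upper bound, choose $k\asymp\log C/(\log\log C)^3$ so that the space in Lemma A.3 has dimension at most $\sqrt C$. Let $(g_l)$ be an orthonormal basis of it in $L^2(P)$, and set
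$$\hat h=\sum_lg_l\cdot\frac1C\sum_{c=1}^CY_{oc}\,g_l(T_c).$$
The mean of $\hat h$ is the projection of $h$ on $V$. Its integrated variance is at most $(2\Lambda+1)^2\dim V/C$. Therefore
$$E\|\hat h-h\|^2\le K\big(k^{-s-\chi}\log k\big)^{2s}+KC^{-1/2}=(\log C)^{-2s(s+\chi)+o(1)}.\qquad∎$$

### A.6 Proposition 4.1

*Proof.* Let $\mathcal H$ be the set of structural functions generated by a $\rho$-net. By Lemma A.1, some member of $\mathcal H$ is uniformly within $2\Lambda\rho$ of $h$. Let $\hat h$ minimize $\sum_c(Y_{oc}-g(T_c))^2$ over $g\in\mathcal H$.

For independent observations, bounded outcomes, and a finite class of uniformly bounded functions, least squares satisfies
$$E\|\hat h-h\|^2\le2\min_{g\in\mathcal H}\|g-h\|^2+K\,\frac{1+\log|\mathcal H|}{C}$$
(Györfi et al. 2002, Theorem 7.1). The right side is at most $K(\rho^2+\rho^{-1/s}/C)$. Take $\rho=C^{-s/(2s+1)}$. ∎
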